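\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem*{stmt}{Statement (S)}

\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Nonlinear Distributed Resource Allocation over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In distributed resource allocation (DRA), neighbouring agents trade a resource according to the difference of their marginal costs. The main theorem of Doostmohammadian and Pequito (arXiv:2510.18273) gives a range of step-rates for which this process should reach the optimum over a uniformly-connected network, with sector-bound nonlinearities at the nodes and links. As printed, that theorem is false for some nonlinearities.

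We give a short proof of it for exactly those nonlinearities for which it is true. One identity shows that the flows on the links tend to zero. The messages of the agents must then agree, and conservation of the resource identifies their limit. The resulting step-rate range contains the original one and has no factor for the algebraic connectivity or the window length. The same argument handles random link failures and, with a corrected bound, heterogeneous time-delays.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec_intro}

Generators that share a load, and servers that share a set of jobs, must divide a fixed quantity at least total cost while talking only to their neighbours. The center-free method of Ho, Servi and Suri \cite{HSS} does this by moving resource along each link towards the agent with the lower marginal cost. The total never changes, so every iterate is a valid allocation.

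The linear method is well understood. Xiao and Boyd \cite{XB} treat fixed networks. Time-varying networks are treated by Lakshmanan and de Farias \cite{LdF}, by Wu and Lu \cite{WL} and, for a variant of the update, by Doan and Olshevsky \cite{DO}. Doostmohammadian and Pequito \cite{DP} allow a nonlinearity $g_l$ on the transmitted gradients and a nonlinearity $g_n$ on their differences. Their main result, \cite[Theorem~1]{DP}, asserts exact convergence when both maps are odd and sector-bound. The same statement appears with a proof sketch in \cite{DKAC}.

That result needs a correction. A logarithmic quantizer is sector-bound, yet it can turn two different gradients into the same message, and the algorithm then stops at a non-optimal point (Section~\ref{sec_ex}). Its authors note such equilibria in later work \cite[Remark~10]{DP26}, which is confined to static networks. The argument in \cite{DP} expands the cost over a whole connectivity window and is supported by four lemmas and two corollaries. The quantizer violates Lemmas~2 and~4 there, as well as the Laplacian-tracking inequality \cite[Eq.~(16)]{DP}. We know of no earlier complete proof of a corrected statement.

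Our contributions are the following.

(i) We prove convergence in three short steps, under a condition on a single slope formed from $g_n$ and $g_l$ (Theorem~\ref{thm_conv}). This condition is weaker than the Laplacian-tracking inequality used in \cite{DP}.

(ii) We show that nothing is lost. For given nonlinearities and window length, \cite[Theorem~1]{DP} is true if and only if the slope lies in an explicit interval, and in that case it follows from Theorem~\ref{thm_conv} (Theorem~\ref{thm_exact}).

(iii) We extend the proof to random link failures and bounded delays. For delays we do not recover the whole step-rate range of \cite[Theorem~3]{DP}, which is too large even for linear maps.

The plan of summing a one-step descent inequality comes from the linear theory; the closest version is \cite[Lemma~1 and Eq.~(16)]{WL}, which also contains our step-rate bound for linear maps. Summation by parts is standard, see \cite[Eq.~(4)]{DKAC}, and so is viewing a nonlinearity as a state-dependent gain \cite{PMC}. The bracketing of the optimal multiplier in our last step is implicit in \cite[Lemma~5]{DO}.

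The simplification comes from the choice of quantities. We measure descent by the flows actually sent, and agreement by the messages actually received. The nonlinear update then never has to be compared with a linear one. We also dispense with the devices that the linear analyses use after the descent step: a bound on the decrease of the cost over a window \cite{LdF,WL}, a count of cuts \cite{DO}, the tracking of connected components \cite{WL}, and bounded sublevel sets. Those devices yield rates or allow weaker connectivity, neither of which is part of the theorem considered here.

Sections~\ref{sec_prob}--\ref{sec_alg} describe the problem, the network and the algorithm. Section~\ref{sec_conv} contains the proofs, Section~\ref{sec_ex} gives examples, and Section~\ref{sec_con} concludes.

\section{The DRA Problem} \label{sec_prob}

Each of $n\ge2$ agents holds an amount $x_i\in\mathbb{R}$ at cost $f_i(x_i)$. The problem is
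\begin{equation} \label{eq_dra}
\min_{\mb{x}\in\mc{S}_b} F(\mb{x})=\sum_{i=1}^n f_i(x_i),
\qquad \mc{S}_b=\{\mb{x}\in\mathbb{R}^n:\mb{1}_n^\top\mb{x}=b\}.
\end{equation}

\begin{ass} \label{ass_cost}
Each $f_i$ satisfies $0<f_i''<2u$ on $\mathbb{R}$, and \eqref{eq_dra} has a solution $\mb{x}^*$.
\end{ass}

The existence of $\mb{x}^*$ is presupposed in \cite{DP}. It is unique by strict convexity. Moving resource between two agents shows that all the derivatives $f_i'(x_i^*)$ have a common value, which we call $\mu$. With $\|\cdot\|$ the Euclidean norm, Taylor's theorem gives
\begin{equation} \label{eq_taylor}
F(\mb{x}+\mb{d})\le F(\mb{x})+\nabla F(\mb{x})^\top\mb{d}+u\|\mb{d}\|^2 .
\end{equation}

\section{Preliminaries on Graph Theory} \label{sec_pre}

The network at time $k\ge0$ has weights $W_{ij}(k)=W_{ji}(k)\ge0$, where an absent link has weight zero. Its Laplacian $L(k)$ is the symmetric matrix with
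\[
\mb{w}^\top L(k)\mb{w}=\sum_{i<j}W_{ij}(k)(w_i-w_j)^2 .
\]
For an integer $T\ge0$, let $L_T(k)$ be the Laplacian of the union of the networks at times $k,\dots,k+T$. The weight of a link in the union may be taken as either the maximum or the sum of its weights at these times. Everything below holds for both conventions.

\begin{ass}[Uniform connectivity] \label{ass_net}
For every $k$, the second smallest eigenvalue of $L_T(k)$ is at least $\lambda_{2T}>0$, and its largest eigenvalue is at most $\lambda_{nT}$.
\end{ass}

In \cite{DP}, $\lambda_{2T}$ and $\lambda_{nT}$ denote these two eigenvalues and are treated as independent of $k$; that case is included. Since $L(k)\preceq L_T(k)\preceq\sum_{r=0}^TL(k+r)$, every $\mb{w}\in\mathbb{R}^n$ satisfies
\begin{align}
\mb{w}^\top L(k)\mb{w}&\le\lambda_{nT}\|\mb{w}\|^2, \label{eq_upper}\\
\sum_{r=0}^T\mb{w}^\top L(k+r)\mb{w}&\ge\lambda_{2T}\Big\|\mb{w}-\frac{\mb{1}_n^\top\mb{w}}{n}\mb{1}_n\Big\|^2. \label{eq_lower}
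\end{align}
Taking a coordinate vector in \eqref{eq_upper} gives $W_{ij}(k)\le\lambda_{nT}$ for $i\ne j$.

\section{The DRA Algorithm} \label{sec_alg}

\subsection{The Delay-Free Dynamics}

At time $k$, the \emph{gradients}, \emph{messages} and \emph{flows} are
\[
y_i=f_i'(x_i),\qquad v_i=g_l(y_i),\qquad \phi_{ij}=g_n(v_i-v_j),
\]
where we omit the time index when it is clear. The algorithm of \cite{DP} starts from $\mb{x}(0)\in\mc{S}_b$ and, with a step-rate $\eta>0$, sets
\begin{equation} \label{eq_sol}
\mb{x}(k+1)=\mb{x}(k)+\mb{d}(k),\qquad d_i(k)=-\eta\sum_{j\ne i}W_{ij}(k)\phi_{ij}(k).
\end{equation}

\begin{ass}[Sector bounds] \label{ass_nonlin}
The maps $g_n,g_l:\mathbb{R}\to\mathbb{R}$ are odd, and for $z\ne0$,
\[
0<\kappa_n\le g_n(z)/z\le\mc{K}_n,\qquad 0<\kappa_l\le g_l(z)/z\le\mc{K}_l .
\]
\end{ass}

Fix $T$, and fix $g_n,g_l$ and their constants as in Assumption~\ref{ass_nonlin}. For these data, \cite[Theorem~1]{DP} is the following assertion.

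\begin{stmt}
For all problems and networks satisfying Assumptions~\ref{ass_cost} and~\ref{ass_net}, and all $\mb{x}(0)\in\mc{S}_b$, the iterates of \eqref{eq_sol} converge to $\mb{x}^*$ whenever
\[
\eta<\overline{\eta}:=\frac{\kappa_n\kappa_l\lambda_{2T}}{u\lambda_{nT}^2\mc{K}_n^2\mc{K}_l^2(T+1)} .
\]
\end{stmt}

Whether (S) is true is decided by the following quantity.

\begin{defn}
The \emph{slope} of the pair $(g_n,g_l)$ is the symmetric function
\[
\sigma(a,c)=\frac{g_n\big(g_l(a)-g_l(c)\big)}{a-c},\qquad a\ne c .
\]
An inequality for $\sigma$ written without arguments is meant for all $a\ne c$.
\end{defn}

On a single link, the Laplacian-tracking inequality \cite[Eq.~(16)]{DP} amounts to
\begin{equation} \label{eq_track}
\kappa_n\kappa_l\le\sigma\le\mc{K}_n\mc{K}_l .
\end{equation}
This holds if all difference quotients of $g_l$ lie in $[\kappa_l,\mc{K}_l]$. It does not follow from Assumption~\ref{ass_nonlin}, which controls only the quotients based at the origin.

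\subsection{The Dynamics with Time-Delays}

In the delayed algorithm \cite[Eq.~(19)]{DP}, the transfer $\eta W_{ij}(s)\phi_{ij}(s)$ determined at time $s$ is applied at both ends of the link after $\tau_{ij}(s)=\tau_{ji}(s)\in\{0,\dots,\overline{\tau}\}$ steps:
\begin{equation} \label{eq_delay}
x_i(k+1)=x_i(k)-\eta\sum_{j\ne i}\ \sum_{s\ge0:\ s+\tau_{ij}(s)=k}W_{ij}(s)\phi_{ij}(s).
\end{equation}
The delays are otherwise arbitrary. For $\overline{\tau}=0$ this is \eqref{eq_sol}.

\section{Convergence Analysis} \label{sec_conv}

We first prove convergence of \eqref{eq_sol} and deduce (S) in every case in which it holds. We then reuse the proof for link failures and delays.

\subsection{General Proof of Convergence}

\begin{theorem} \label{thm_conv}
Let Assumptions~\ref{ass_cost}--\ref{ass_nonlin} hold, let $\mb{x}(0)\in\mc{S}_b$, and suppose that $0<\sigma\le\Gamma$ for a constant $\Gamma$. If
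\[
\eta<\frac{1}{u\Gamma\lambda_{nT}},
\]
then the iterates of \eqref{eq_sol} remain in $\mc{S}_b$ and converge to $\mb{x}^*$.
\end{theorem}

\begin{proof}
\emph{Step 1: the flows vanish.} Put $E=\sum_{i<j}W_{ij}\phi_{ij}^2$. Since $\phi_{ji}=-\phi_{ij}$, every $\mb{w}\in\mathbb{R}^n$ satisfies
\[
\mb{w}^\top\mb{d}=-\eta\sum_{i<j}W_{ij}\phi_{ij}(w_i-w_j).
\]
The choices $\mb{w}=\mb{1}_n$, $\mb{w}=\mb{y}$ and $\mb{w}=\mb{d}$ give, in turn,
\begin{equation} \label{eq_three}
\mb{1}_n^\top\mb{d}=0,\qquad
\mb{y}^\top\mb{d}\le-\frac{\eta}{\Gamma}E,\qquad
\|\mb{d}\|\le\eta\sqrt{\lambda_{nT}E}.
\end{equation}
The second uses $\phi_{ij}(y_i-y_j)\ge\phi_{ij}^2/\Gamma$, which holds because $0<\sigma\le\Gamma$. The third uses the Cauchy--Schwarz bound $\|\mb{d}\|^2\le\eta\sqrt{E}\sqrt{\mb{d}^\top L\mb{d}}$ and \eqref{eq_upper}. Thus $\mb{x}(k)\in\mc{S}_b$ for all $k$, and \eqref{eq_taylor} gives
\[
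F(\mb{x}(k+1))\le F(\mb{x}(k))-\eta\Big(\frac1\Gamma-u\eta\lambda_{nT}\Big)E(k).
\]
The bracket is positive and $F\ge F(\mb{x}^*)$ on $\mc{S}_b$. Hence $E(k)\to0$, and so $\mb{x}(k+1)-\mb{x}(k)\to\mb{0}$.

\emph{Step 2: the messages agree.} For all $a,c\in\mathbb{R}$,
\begin{equation} \label{eq_lip}
\kappa_n|g_l(a)-g_l(c)|\le\big|g_n\big(g_l(a)-g_l(c)\big)\big|\le\Gamma|a-c|.
\end{equation}
So each $g_l\circ f_i'$ is Lipschitz, and $\mb{v}(k+r)-\mb{v}(k)\to\mb{0}$ for each fixed $r\ge0$. By the first inequality in \eqref{eq_lip}, applied at time $k+r$,
\[
\sqrt{W_{ij}(k+r)}\,|v_i(k)-v_j(k)|
\le\frac{\sqrt{E(k+r)}}{\kappa_n}+2\sqrt{\lambda_{nT}}\,\|\mb{v}(k+r)-\mb{v}(k)\|\to0 .
\]
Square this and sum over $i<j$ and $0\le r\le T$. Then \eqref{eq_lower} gives $\max_iv_i(k)-\min_iv_i(k)\to0$.

\emph{Step 3: agreement forces optimality.} Since $\sigma>0$ and $g_n$ preserves signs, $g_l$ is strictly increasing, and so is each $g_l\circ f_i'$. The vectors $\mb{x}(k)$ and $\mb{x}^*$ have the same sum, so $x_i(k)\le x_i^*$ for some $i$ and $x_j(k)\ge x_j^*$ for some $j$. Therefore
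\[
\min_iv_i(k)\le g_l(\mu)\le\max_iv_i(k).
\]
By Step~2, $g_l(f_i'(x_i(k)))\to g_l(\mu)=g_l(f_i'(x_i^*))$ for every $i$. Strict monotonicity gives $x_i(k)\to x_i^*$.
\end{proof}

The next theorem derives (S) in one line. Its converse part plays no role in the convergence proof; it shows that no true case of (S) has been left out.

\begin{theorem} \label{thm_exact}
Under Assumption~\ref{ass_nonlin}, Statement (S) holds if and only if
\begin{equation} \label{eq_exact}
0<\sigma\le\Gamma_T:=\frac{(T+1)\mc{K}_n^2\mc{K}_l^2}{\kappa_n\kappa_l}.
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq_exact} holds, then Theorem~\ref{thm_conv} gives (S), because
\[
\overline{\eta}=\frac{\lambda_{2T}}{\lambda_{nT}}\cdot\frac{1}{u\Gamma_T\lambda_{nT}}\le\frac{1}{u\Gamma_T\lambda_{nT}} .
\]

Conversely, assume (S). Take two agents with $f_1(x)=f_2(x)=x^2/2$, joined by a link of weight $1$ at the times divisible by $T+1$. Then $\lambda_{2T}=\lambda_{nT}=2$ and $\overline{\eta}=1/(2u\Gamma_T)$, and any $u>1/2$ is admissible. So (S) says that $x_1(k)-x_2(k)\to0$ for every initial state and every $\eta<1/\Gamma_T$.

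If $\sigma(a,c)>\Gamma_T$ for some $a\ne c$, take $\eta=1/\sigma(a,c)$ and $\mb{x}(0)=(a,c)$. Every use of the link swaps the two states, a contradiction. Hence $\sigma\le\Gamma_T$, and the lower sector bound on $g_n$ gives
\begin{equation} \label{eq_oneside}
g_l(t)\le g_l(s)+\frac{\Gamma_T}{\kappa_n}(t-s)\qquad\text{for } s\le t .
\end{equation}

Now suppose that $\sigma(a,c)\le0$ for some $a>c$. The set $A=\{t:g_l(t)\le g_l(c)\}$ contains $a$, and it is bounded above by the lower sector bound on $g_l$. Let $r=\sup A\ge a$. Taking $t=r$ in \eqref{eq_oneside} and letting $s\to r$ within $A$ gives $g_l(r)\le g_l(c)$. Taking $s=r$ and letting $t\downarrow r$ gives $g_l(r)\ge g_l(c)$. So $(r,c)$ is a fixed point of \eqref{eq_sol} with $r\ne c$, again a contradiction.
\end{proof}

\begin{rem}
Inequality \eqref{eq_track}, on which the argument in \cite{DP} relies, implies \eqref{eq_exact}. Under \eqref{eq_track} we may take $\Gamma=\mc{K}_n\mc{K}_l$. The bound in Theorem~\ref{thm_conv} is then $\overline{\eta}$ multiplied by
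\[
(T+1)\,\frac{\mc{K}_n\mc{K}_l}{\kappa_n\kappa_l}\,\frac{\lambda_{nT}}{\lambda_{2T}}\ \ge\ T+1 .
\]
\end{rem}

\subsection{Convergence under Link Failure}

If links fail independently with a fixed positive probability, a finite network almost surely suffers arbitrarily long outages, so it is not uniformly connected. The proof still applies, and no percolation threshold enters.

\begin{cor}
Let Assumptions~\ref{ass_cost} and~\ref{ass_nonlin} hold, with $\mb{x}(0)\in\mc{S}_b$ and $0<\sigma\le\Gamma$. Fix a connected weighted graph whose Laplacian $L$ has largest eigenvalue $\lambda_n$. Suppose each link fails at each step with probability $p_l<1$, independently over links and steps. If $\eta<1/(u\Gamma\lambda_n)$, then the iterates of \eqref{eq_sol} converge to $\mb{x}^*$ almost surely.
\end{cor}

\begin{proof}
Since $L(k)\preceq L$, Step~1 applies with $\lambda_n$ in place of $\lambda_{nT}$. So $F(\mb{x}(k))$ is non-increasing and $E(k)\to0$. Almost surely there are infinitely many steps at which no link fails. Along them $\mb{v}^\top L\mb{v}\le E/\kappa_n^2\to0$, so the messages agree in the limit and Step~3 gives $\mb{x}(k)\to\mb{x}^*$ along this subsequence. By monotonicity, $F(\mb{x}(k))\to F(\mb{x}^*)$ along the whole sequence.

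By convexity, the infimum of $F$ over the points of $\mc{S}_b$ at distance at least $\varepsilon>0$ from $\mb{x}^*$ is attained at distance exactly $\varepsilon$. It therefore exceeds $F(\mb{x}^*)$, and $\mb{x}(k)\to\mb{x}^*$ follows.
\end{proof}

\subsection{Convergence under Time-Delays}

For \eqref{eq_delay} we run Step~1 on the allocation that would result if all transfers in transit were completed at once. This is the virtual-iterate technique of asynchronous optimization \cite{Mania,MBEW}.

\begin{theorem} \label{thm_delay}
Let Assumptions~\ref{ass_cost}--\ref{ass_nonlin} hold, with $\mb{x}(0)\in\mc{S}_b$ and $0<\sigma\le\Gamma$. If
\[
\eta<\frac{1}{u\Gamma\lambda_{nT}(2\overline{\tau}+1)},
\]
then the iterates of \eqref{eq_delay} remain in $\mc{S}_b$ and converge to $\mb{x}^*$.
\end{theorem}

\begin{proof}
Define $\mb{d}(k)$ and $E(k)$ by the same formulas as before, along the delayed trajectory, and set both to zero for $k<0$. Relations \eqref{eq_three} still hold, so $\mb{z}(k):=\mb{x}(0)+\sum_{s<k}\mb{d}(s)$ lies in $\mc{S}_b$.

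The difference $\mb{z}(k)-\mb{x}(k)$ is the sum, over $k-\overline{\tau}\le s<k$, of the part of $\mb{d}(s)$ still in transit. That part is obtained by setting $\phi_{ij}(s)$ to zero whenever $s+\tau_{ij}(s)<k$. This preserves antisymmetry, which is the only property of $\phi$ used for the first and third relations in \eqref{eq_three}, and it does not increase $E(s)$. Hence $\mb{x}(k)\in\mc{S}_b$ and
\begin{equation} \label{eq_gap}
\|\mb{z}(k)-\mb{x}(k)\|\le\eta\sum_{s=k-\overline{\tau}}^{k-1}\sqrt{\lambda_{nT}E(s)} .
\end{equation}
Use \eqref{eq_taylor}, the $2u$-Lipschitz continuity of $\nabla F$, and $2\sqrt{E(s)E(k)}\le E(s)+E(k)$:
\begin{align*}
F(\mb{z}(k+1))-F(\mb{z}(k))
&\le\mb{y}^\top\mb{d}+2u\|\mb{z}-\mb{x}\|\,\|\mb{d}\|+u\|\mb{d}\|^2\\
&\le-\frac{\eta}{\Gamma}E(k)+u\eta^2\lambda_{nT}\Big((\overline{\tau}+1)E(k)+\sum_{s=k-\overline{\tau}}^{k-1}E(s)\Big).
\end{align*}
Summing over $0\le k\le N$ gives, for every $N$,
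\[
\eta\Big(\frac1\Gamma-u\eta\lambda_{nT}(2\overline{\tau}+1)\Big)\sum_{k=0}^NE(k)\le F(\mb{x}(0))-F(\mb{x}^*).
\]
So $E(k)\to0$, and $\mb{x}(k+1)-\mb{x}(k)\to\mb{0}$ by \eqref{eq_three} and \eqref{eq_gap}. Steps~2 and~3 now apply unchanged.
\end{proof}

\begin{rem}
The bound stated in \cite[Theorem~3]{DP} is $\overline{\eta}\,(T+1)/(T+\overline{\tau}+1)$. Under \eqref{eq_track}, Theorem~\ref{thm_delay} covers that range if $\overline{\tau}\le T$ or if $\mc{K}_n\mc{K}_l\lambda_{nT}\ge2\kappa_n\kappa_l\lambda_{2T}$. Section~\ref{sec_exdelay} shows that the stated bound is not valid in general.
\end{rem}

\section{Examples} \label{sec_ex}

\subsection{Logarithmic Quantization}

For $\rho>0$, let $q(z)=\operatorname{sgn}(z)\exp(\rho[\rho^{-1}\log|z|])$ and $q(0)=0$, where $[\cdot]$ rounds to the nearest integer. This map is odd, with sector bounds $e^{-\rho/2}$ and $e^{\rho/2}$. If $g_n=q$ and $g_l$ is the identity, then Theorem~\ref{thm_conv} applies with $\Gamma=e^{\rho/2}$, although $q$ is discontinuous.

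If instead $g_l=q$, take two linked agents with costs $x^2/2$ and $\mb{x}(0)=(1,e^{\rho/4})$. Both send the message $1$. The state never moves, whatever the step-rate, and it is not optimal. So (S) is false for quantized links.

\subsection{Clipping}

The proof of Theorem~\ref{thm_conv} never uses the sector bounds on $g_l$, and it yields $v_i(k)\to g_l(\mu)$ as soon as $0\le\sigma\le\Gamma$. If $g_l$ clips its argument to $[-R,R]$, this holds with $\Gamma=\mc{K}_n$. When $|\mu|<R$, the messages are eventually unclipped, so $f_i'(x_i(k))\to\mu$. Thus $\mb{x}(k)\to\mb{x}^*$ from every feasible initial state, provided $\eta<1/(u\mc{K}_n\lambda_{nT})$.

\subsection{A Constant Delay} \label{sec_exdelay}

Take two agents with costs $x^2/2$, identity maps $g_n,g_l$, a permanent link of weight $1$, $T=1$, and all delays equal to $5$. With $u$ close to $1/2$ and sector constants close to $1$, \cite[Theorem~3]{DP} permits any $\eta<1/7$. Choose $\eta=\sin(\pi/22)<\pi/22<1/7$, which is the stability threshold of Levin and May \cite{LM} for this delay.

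The difference $h=x_1-x_2$ obeys $h(k+1)=h(k)-2\eta h(k-5)$ for $k\ge0$, with $h(k)=0$ for $k<0$. Hence
\[
\sum_{k\ge0}h(k)\zeta^k=\frac{h(0)}{1-\zeta+2\eta\zeta^6}.
\]
At $\zeta=e^{\mathrm{i}\pi/11}$ we have $1-\zeta=-2\mathrm{i}\eta e^{\mathrm{i}\pi/22}$ and $\zeta^6=\mathrm{i}e^{\mathrm{i}\pi/22}$, so the denominator vanishes. If $h(k)\to0$, the series would be $o(1/(1-|\zeta|))$ as $|\zeta|\uparrow1$ and could have no pole on the unit circle. So the algorithm does not converge to $\mb{x}^*$ when $h(0)\ne0$.

\section{Conclusions} \label{sec_con}

The nonlinear DRA algorithm converges because its flows vanish, vanishing flows force the messages to agree, and a conserved total leaves only the optimal value to agree on. This proves the main theorem of \cite{DP} under condition \eqref{eq_exact}, which is also necessary for it. The argument gives no convergence rate, and we have not determined the best dependence on $\overline{\tau}$ in Theorem~\ref{thm_delay}.

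\end{document}
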